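\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\cP{\mathcal P}\def\cQ{\mathcal Q}\def\cA{\mathcal A}\def\ep{\varepsilon}

\begin{document}

\title{Fair division in four sessions per participant\\
for charges with bounded densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many times each participant must be called in to divide a
continuous resource completely and without envy, if any finite number of
questions may be asked at one session. For charges (signed measures) with
nonzero totals and a known bound on their normalized densities, four
sessions per participant suffice, whatever the number $r$ of participants.
The protocol is deterministic and uses no Hahn decomposition. It chooses
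whom to call next according to the answers. If the participants are instead
called in a fixed cyclic order, at least $\lfloor\log_2 r\rfloor$ passes
are needed, even for probability measures with densities between $1/2$
and~$2$.
\end{abstract}

\section{Introduction}

Two people can share a pie without envy if each comes to the table once:
one cuts and the other chooses. With more people the situation changes.
A cut made by one participant creates pieces that the others have not seen,
so they have to be called back. Their answers lead to new cuts, and so on.
Must the number of such returns grow with the number $r$ of participants?

This question is suggested by the construction of Blank and Polyakov
\cite{BP}. In its basic step for measures the participants act in turn,
each of them once, and a part of the resource is divided exactly. The whole
resource is exhausted after infinitely many steps, and charges are handled
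by means of their Hahn decompositions. Thus a single step is very
economical in the number of calls, but the complete process calls everybody
infinitely often.

Finite envy-free protocols for measures were found by Brams and Taylor
\cite{BT}, Robertson and Webb \cite{RW} and Pikhurko \cite{Pi}. Later work
concentrated on the number of questions. Aziz and Mackenzie \cite{AM}
bounded it by a function of $r$. In 2026 the bound was made single
exponential \cite{YB}, then polynomial in expectation \cite{MS}, and
finally $O(r^6\log r)$ in the worst case \cite{Az}. On the other hand,
$\Omega(r^2)$ questions are necessary \cite{Pr}, even for densities between
$1/2$ and $3/2$, and for unrestricted charges there is no bound in terms of
$r\ge3$ \cite{FH}. The bounds on the number of calls per participant that
follow from these protocols all grow with $r$.

The amount of interaction has received less attention. Balkanski et
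al.\ \cite{BBKP} showed that a single simultaneous round of messages does
not suffice for envy-freeness. Proportional division in a given number of
rounds was studied in \cite{BPR}, and rounds of communication for
approximate division among a fixed number of participants in \cite{BN}.
We know of no earlier bound independent of $r$ for exact and complete
envy-free division, even for measures with bounded densities.

We prove that four calls per participant suffice for charges with nonzero
totals and a known bound on the normalized densities. So the $\Omega(r)$
questions that an average participant has to answer can be asked on four
occasions. We give no bound on the number of questions in terms of $r$.
We also prove that no constant number of passes suffices when the
participants are called in a fixed cyclic order.

The difficulty is that participants with identical criteria need exactly
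equal shares. They can cut such shares themselves, but somebody else must
absorb the rounding error. The error can be left to a participant who is
\emph{known to disagree} with them, since disagreement can be converted
into a strict advantage; this idea goes back to \cite{BT,RW}. Our protocol
passes the error from one such participant to the next. The main point is
that those who have already made their final cuts need not cut again,
however small the next disagreement turns out to be.

Section~2 states the results and Section~3 collects the tools. Section~4
describes the protocol, and Section~5 proves that it succeeds. The fixed
order is treated in Section~6.

\section{Formulation of the problem. Sessions}

Let $(M,\Sigma)$ be a measurable space with a non-atomic probability
measure $\lambda$. The criteria of the participants are charges
$\psi_1,\dots,\psi_r$ satisfying
\begin{equation}\label{e:L}
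|\psi_i(M)|=1,\qquad |\psi_i(A)|\le L\lambda(A)\quad\text{for all }A\in\Sigma .
\end{equation}
For a charge with nonzero total the first condition is a normalization.
The totals may have different signs, and necessarily $L\ge1$.
As in \cite{BP}, a measurable partition $\{F_i\}_{i=1}^r$ of $M$ is called
a \emph{strong solution} if $\psi_i(F_i)\ge\psi_i(F_j)$ for all $i,j$.

The division is conducted by a referee who knows $r$, $L$ and $\lambda$,
computes exactly with real numbers, and can split a set into parts of equal
$\lambda$-measure. The referee may ask participant $i$ for the value
$\psi_i(A)$ of a set $A$, or for a subset of $A$ of value
$\tau\psi_i(A)$, where $\tau\in[0,1]$. The answers are truthful and
otherwise arbitrary. For $M=[0,1]$ with Lebesgue measure, each question of
our protocol reduces to finitely many evaluation and cut queries on
intervals, in the signed form used in \cite{FH}.

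\begin{definition}
A \emph{session} is a finite sequence of questions to one participant.
Each question, and the choice of the participant for the next session, may
depend on all earlier answers. A \emph{pass} consists of sessions of the
participants $1,\dots,r$, in this order.
\end{definition}

\begin{theorem}\label{t1}
For every $r$ and $L$ there is a deterministic protocol that finds a strong
solution for any charges satisfying \eqref{e:L} and has at most four
sessions with each participant.
\end{theorem}

For nonpositive charges satisfying \eqref{e:L} this gives the gentleman's
solution of \cite{BP}, that is, an envy-free division of chores.

\begin{theorem}\label{t2}
Let $r\ge4$. A deterministic protocol that consists of passes and finds a
strong solution for all probability measures on $[0,1]$ with densities
between $1/2$ and $2$ needs at least $\lfloor\log_2r\rfloor$ passes in the
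worst case.
\end{theorem}

\section{Technical means}

The protocol builds a sequence of finite partitions, starting with $\{M\}$.
Their elements are called \emph{cells}; cells are labelled and may be
empty. Each partition is obtained from the preceding one by dividing every
cell (a \emph{parent}) into the same number $N$ of \emph{children}, as in
the following lemma. We call this operation a \emph{cut} by participant~$p$.

\begin{lemma}\label{l:cut}
In one session with $p$, every cell $A$ can be divided into $N$ children
$c$ with $\psi_p(c)=\psi_p(A)/N$ and $\lambda(c)\le2\lambda(A)/N$.
\end{lemma}

\begin{proof}
The referee splits $A$ into $N$ parts of equal $\lambda$-measure, and $p$
divides each part into $N$ pieces of equal value. Treat the parts one at a
time. Give the pieces, in decreasing order of $\lambda$, to the children,
in increasing order of their current $\lambda$-measure. The measures of two
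children then never differ by more than $\lambda(A)/N$.
\end{proof}

A \emph{bundle} is a function $x$ from the cells to $[0,1]$. Its values are
$\psi_i(x)=\sum_cx(c)\psi_i(c)$ and its \emph{mass} is $\sum_cx(c)$. It is
\emph{whole} if it takes only the values $0$ and $1$. A bundle is also
regarded as a function on every later partition.

\begin{definition}
The \emph{margins} of a family of bundles $(x_i)$ are
$\Delta_{ij}=\psi_i(x_i-x_j)$. The family is \emph{strong} if all margins
are nonnegative. A strong family indexed by all participants with
$\sum_ix_i=1$ is a \emph{fractional solution}. A set $D$ of participants is
\emph{$\sigma$-isolated} if $\Delta_{ij}\ge\sigma$ and
$\Delta_{ji}\ge\sigma$ for all $i\in D$, $j\notin D$.
\end{definition}

Margins add when families are added. The $\sigma$-isolated sets are closed
under unions, intersections and complements. Also,
\begin{equation}\label{e:close}
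\Delta_{ij}+\Delta_{ji}=(\psi_i-\psi_j)(x_i-x_j),
\end{equation}
so no $\sigma$-isolated set separates $i$ from $j$ if the right-hand side
is less than $2\sigma$.

The first of our three tools is the standard rounding at a vertex of a
polytope.

\begin{lemma}\label{l:vertex}
A family of at most $r$ bundles whose sum is whole can be replaced by one
with the same sum and the same values $\psi_i(x_j)$ in which at most $r^2$
cells are shared between bundles.
\end{lemma}

\begin{proof}
Take a vertex of the polytope of all families with this sum and these
values. Each shared cell allows a small transfer in both directions. With
more than $r^2$ shared cells, a nontrivial combination of these transfers
would preserve all values, which is impossible at a vertex.
\end{proof}

The second is a variant of the simultaneous eating procedure of Bogomolnaia
and Moulin \cite{BM}.

\begin{lemma}\label{l:eat}
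Let $C$ be a set of $n$ participants, $T\subset C$, and let $G$ be a set of
cells on which each $\psi_i$, $i\in T$, is constant. For every integer
$q\ge1$ with $n(q+1)\le|G|$ there is a strong family $(u_i)_{i\in C}$ of
bundles of mass $q$ such that $\sum_iu_i\le1_G$ and $u_i$ is whole for
$i\in T$.
\end{lemma}

\begin{proof}
Each of the $n_1$ members of $C\setminus T$ ranks the cells by value, with
ties broken once and for all. Repeat the following $q$ times. For one unit
of time these participants eat at unit speed, each from the best cell still
available. Then each member of $T$ takes an untouched cell.

At most $n_1$ cells are partly eaten at any moment, and each repetition
starts with mass at least $2n$. Hence at least $2n-2n_1\ge|T|$ untouched
cells are available. What an eater consumes at a given moment is, to that
eater, at least as good as what anybody else is eating, and as any cell
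taken at the end of that repetition. The members of $T$ value all bundles
of mass $q$ equally.
\end{proof}

The third tool makes the bundles of some participants identical, while
separating these participants from the rest. It uses the spherical scoring
rule (see \cite{GR}). We write $|v|$ for the Euclidean norm and
$\hat v=v/|v|$.

\begin{lemma}\label{l:pool}
For $\sigma\in(0,1]$ and $s\in\mathbb N$ there is an explicit positive
$\sigma'(\sigma,s)\le\min\{\sigma/2,1/(2s)\}$, depending also on $r$ and
$L$, with the following property. Let $x$ be a fractional solution, $D$ a
$\sigma$-isolated set and $p\in D$. Let $g_1,\dots,g_s$ be bundles with sum
$\sum_{j\in D}x_j$ such that every $x_j$, $j\in D$, is their linear
combination with coefficients in $[0,1]$. Suppose that the vectors
$v_i=(\psi_i(g_a))_{a=1}^s$ satisfy $|v_i|\ge1/(2s)$ for $i\in D$.
Then a redistribution within $D$ gives a fractional solution in which
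\begin{itemize}
\item every set that was $\sigma$-isolated is $\sigma/2$-isolated;
\item there is a $\sigma'$-isolated set $C$, $p\in C\subset D$, whose
members have identical bundles and satisfy $|\hat v_i-\hat v_p|\le\sigma/L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n=|D|$, $\tau=\sigma/(16L)$, $\kappa=\tau/(8rs)$, and let $\bar v$ be
the mean of the $\hat v_j$, $j\in D$. For $j\in D$ replace $x_j$ by
$$(1-\tau)x_j+\tau\sum_{a=1}^s\Bigl(\frac1n+\frac{\hat v_{ja}-\bar v_a}{2n}\Bigr)g_a
 =:\sum_{a=1}^s\xi_{ja}g_a ,\qquad \xi_j\in[0,1]^s .$$
The sum of the bundles is preserved, and every margin changes by at most
$\sigma/8$. For $i,j\in D$ we now have
$$\Delta_{ij}\ge\frac{\tau}{2n}\langle v_i,\hat v_i-\hat v_j\rangle
 =\frac{\tau|v_i|}{4n}|\hat v_i-\hat v_j|^2\ge\kappa|\hat v_i-\hat v_j|^2 .$$
Put $d_0=\sigma/L$ and $d_{l+1}=\kappa d_l^2/(16L\sqrt s)$. For some $l<r$
none of the distances $|\hat v_i-\hat v_p|$ lies in $(d_{l+1},d_l]$. Let
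$C$ consist of those $i\in D$ for which this distance is at most $d_{l+1}$.
The margins between $C$ and $D\setminus C$ are at least $\kappa d_l^2/4$.
For $i,j\in C$ we use $|v_i|\le L$ and
$\langle\hat v_j,\xi_i-\xi_j\rangle\le0$ to get
$$\Delta_{ij}\le|v_i|\,\langle\hat v_i-\hat v_j,\xi_i-\xi_j\rangle
 \le2L\sqrt s\,d_{l+1}=\kappa d_l^2/8\le\sigma/8 .$$
In particular, $C$ lies on one side of every formerly $\sigma$-isolated
set. Now replace the bundles of $C$ by their average. Each member of $C$
loses at most $\kappa d_l^2/8$, and nobody values the average more than the
best of the averaged bundles. So we may take $\sigma'=\kappa d_r^2/8$.
\end{proof}

\section{Description of the protocol}

Put $m_h=9r^2\,3^{r^2-h}$ for $0\le h\le r^2$, so that
\begin{equation}\label{e:m}
2\sum_{h'>h}m_{h'}=m_h-9r^2 .
\end{equation}
Every cut has a \emph{precision} $\ep\le1/4$. Below, $O(1/N)$ denotes one
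of finitely many quantities whose constants depend explicitly on $r$, $L$
and $\ep$ only. In a cut of precision $\ep$, the number $N\ge4m_0$ is a
multiple of $r!$ so large that all these quantities are at most $\ep$. For
example, by \eqref{e:L} and Lemma~\ref{l:cut}, every $\psi_i$ has total
variation $O(1/N)$ on a set containing a bounded number of children of each
parent.

There will be \emph{trial} cuts and \emph{working} cuts. Some cells of a
working cut may later be declared \emph{spoiled}.

\begin{definition}
A \emph{witness} of size $m$ for participant $j$ against a working cut by
$p$ consists of numbers $\beta_1,\beta_2\in[-1,1]$, $\delta\in(0,1]$ and
two sets $G_1,G_2$, each formed by $m$ unspoiled children of one parent,
such that for all $c_1\in G_1$, $c_2\in G_2$
\begin{equation}\label{e:wit}
\beta_1\psi_p(c_1)+\beta_2\psi_p(c_2)\le-\delta,\qquad
\beta_1\psi_j(c_1)+\beta_2\psi_j(c_2)\ge\delta .
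\end{equation}
Its \emph{strength} is $\delta/(32r^4|\cP|)$, where $\cP$ is the partition
produced by the cut.
\end{definition}

\begin{lemma}\label{l:test}
Suppose that each parent has at most $m_0$ spoiled children, and let
$m\le m_0$. From the values of $\psi_j$ and $\psi_p$ on the cells one can
find either
\begin{itemize}
\item[(a)] a witness of size $m$, or
\item[(b)] a number $\rho\ge1/2$ such that $\psi_j=\rho\psi_p$ on all but
at most $2m$ unspoiled children of each parent.
\end{itemize}
In case (b), $|\psi_j(\varphi)-\psi_p(\varphi)|\le\ep$ for every function
$\varphi$ on the cells with $|\varphi|\le1$.
\end{lemma}

\begin{proof}
Choose a parent $A$ with $\psi_p(A)\ne0$. Choose $\rho$ so that
$\rho\psi_p(A)/N$ is a median of the values of $\psi_j$ on its unspoiled
children, and put $d=\psi_j-\rho\psi_p$.

Suppose that some parent has a set $G_1$ of $m$ unspoiled children on which
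$d$ has a constant nonzero sign $\beta_1$. Choose $\beta_2$ so that
$\beta_1\psi_p(c_1)+\beta_2\psi_p(A)/N=0$ for $c_1\in G_1$. Let $G_2$
consist of $m$ unspoiled children of $A$ with $\beta_2d\ge0$. Then the
first sum in \eqref{e:wit} is zero and the second is always positive.
Perturbing $\beta_2$ slightly and rescaling, we obtain a witness.

Otherwise $d=0$ on all but at most $2m$ unspoiled children of each parent.
The spoiled and exceptional cells carry total variation $O(1/N)$, and
$|\psi_j(M)|=|\psi_p(M)|=1$. Hence $|\rho|=1+O(1/N)$. If $\rho>0$, this
gives (b) and the last assertion. If $\rho<0$, let $G_1=G_2$ consist of $m$
unspoiled children of $A$ with $d=0$, and take
$\beta_1=-\operatorname{sign}\psi_p(A)$, $\beta_2=0$.
\end{proof}

Each working cut has a \emph{team}, which initially consists of its author.
To \emph{test} $j$ against this cut, the referee applies Lemma~\ref{l:test}
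with $m=m_h$, where $h$ is the serial number of the test in the whole
protocol. In case (a) the witness is recorded. In case (b) participant $j$
joins the team and the exceptional cells become spoiled. To \emph{examine}
$j$ means to ask for the values of all current cells and then to test $j$
against the working cuts not yet used for $j$, stopping if $j$ joins a team.

The referee keeps a number $\sigma$, initially $1$. Whenever a witness is
recorded, $\sigma$ is lowered, if necessary, to its strength. A working cut
applied to a partition $\cQ$ has precision $\ep=\sigma'/16$, where
$\sigma'=\sigma'(\sigma/2,|\cQ|)$, and after it $\sigma$ is replaced by
$\sigma'/2$. The author of any cut also reports the values of the new
cells. The first \emph{leader} is participant~$1$.

\begin{enumerate}
\item The leader $\ell$ makes a trial cut of precision $\sigma/4$. Put
$B=\{\ell\}$.

\item The participants who have not yet been called are called and examined
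one by one. Whoever joins no team and agrees with $\ell$ on all current
cells is added to $B$. As soon as somebody joins no team and disagrees with
$\ell$, this participant becomes the \emph{challenger} $e$, and we go to
Step~3. If nobody is left to call, we go to Step~4.

\item The referee records a \emph{pair} of current cells $c_1,c_2$ and
numbers $\beta_1,\beta_2\in[-1,1]$, $\delta>0$ satisfying \eqref{e:wit}
with $p=\ell$, $j=e$, and replaces $\sigma$ by $\min\{\sigma,\delta\}$.
The leader makes a working cut. The other members of $B$ are then called
one by one. Each is examined and, unless they join a team, makes a working
cut in the same session. After that $e$ becomes the leader, and we return
to Step~1.

\item Everybody reports the values of all current cells. The referee
searches through the assignments of these cells to the participants and
outputs a strong solution.
\end{enumerate}

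The pair in Step~3 exists. Indeed, the vectors of cell values of $e$ and
$\ell$ are different and have sums $\pm1$, so they are either linearly
independent or opposite. Nobody makes two working cuts, so there are at
most $r^2$ tests. By \eqref{e:m}, each parent always has fewer than $m_0$
spoiled children. Every participant has at most one session in each of the
four steps over the whole run. To prove Theorem~\ref{t1}, it remains to
show that the search in Step~4 succeeds.

\section{Construction of a strong solution}

Fix a run of the protocol up to Step~4. Since we only have to prove
existence, we may use the whole run from the outset.

Let $\cP_k$ be the partition produced by the $k$th working cut, $T_k$ its
final team, and $\sigma_k$ the value of $\sigma$ just after this cut. Put
$\cP_0=\{M\}$ and $\sigma_0=1$. From now on ``spoiled'' means spoiled at
some time during the run. Thus on the unspoiled cells of $\cP_k$ the charge
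of each member of $T_k$ is a multiple, with factor at least $1/2$, of the
charge of the author of the cut.

For each $i$ choose a nested sequence of cells, one in each partition $\cP$
of the run, with $|\psi_i(c)|\ge1/|\cP|$. Call them the \emph{markers} of
$i$. A cell of $\cP_k$ is \emph{protected} if it is a marker, an ancestor
of a cell of a witness against a later cut, or an ancestor of a cell of a
pair recorded later. Each of the two sets in a witness has a common parent,
so $\cP_k$ has at most $2r^2+3r$ protected cells.

For a cut of precision $\ep$, call two children of a parent $A$
\emph{alike} if they have the same integer part of
$N\psi_i(c)/(\ep\lambda(A))$ for every $i$. If $\lambda(A)=0$, all its
children are alike. Each parent has at most $(4L/\ep+2)^r$ classes of alike
children.

\begin{lemma}\label{l:main}
For each $k$ there is a fractional solution on $\cP_k$ with the following
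properties, where the members of $T_1\cup\dots\cup T_k$ are called
\emph{served}.
\begin{enumerate}
\item[(i)] The bundles of the served participants are whole.
\item[(ii)] There is a $\sigma_k$-isolated set $K$ of unserved participants
who hold all protected cells entirely, in equal shares. For $k\ge1$, the
set $K$ contains the challenger and no member of $B$, both taken at the
time of the $k$th working cut.
\item[(iii)] If $j$ has witnesses against the first $k$ working cuts, then
$j$ belongs to a $\theta$-isolated set $D_j$ of unserved participants,
where $\theta$ is the minimum of $\sigma_k$ and their strengths.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$ give everybody the bundle $1/r$, and let $K$ and each $D_j$
consist of all participants.

Suppose the statement holds for $k$. Let the next working cut be made by
$p$, turning $\cQ$ into $\cP=\cP_{k+1}$. Let $\sigma$ be the referee's
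number just before this cut, let $\sigma',\ep,N$ be its parameters, and put
$T=T_{k+1}$.

If $p$ is the leader, then $p\in K$, and we put $D=K\cup D_e$, where $e$ is
the current challenger. Otherwise $p\notin K$, and we put $D=K\cup D_p$.
The sets $D_e$ and $D_p$ exist because the participant in question has been
examined and has joined no team. In both cases $D$ is a $\sigma$-isolated
set of unserved participants containing $p$. We modify the solution in five
stages. The values of the bundles outside $D$ will never change.

\smallskip\noindent\textbf{1. Setting aside a few cells.}
By \eqref{e:m}, each of the two sets in a witness against the present cut
has at least $9r^2$ unspoiled cells. There are at most $r$ such witnesses.
So we can select $2r$ unspoiled cells from each of these sets, all of them
distinct and unprotected in $\cP$.

The selected and protected cells number at most $9r^2$ and carry total
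variation $O(1/N)\le1/(2|\cQ|)$. Hence the marker of $i$ in $\cQ$ has a
child $z_i$, neither selected nor protected, with
\begin{equation}\label{e:z}
|\psi_i(z_i)|\ge1/(2|\cP|).
\end{equation}
Let $W$ be the union of the protected cells of $\cP$, the selected cells
and the $z_i$. Every charge has total variation $O(1/N)\le\ep$ on $W$.

The set $W$ lies inside the protected cells of $\cP_k$. Withdraw it from
its holders. The same function is subtracted from all bundles of $K$, and
no margin changes by more than $2\ep\le\sigma/2$. The family remains
strong, and $K$ and $D$ are $\sigma/2$-isolated.

\smallskip\noindent\textbf{2. Pooling.}
Apply Lemma~\ref{l:pool} to the division of $M\setminus W$, with the
parameter $\sigma/2$ and the bundles $g_A=1_A\sum_{j\in D}x_j$, $A\in\cQ$.
(The proof of that lemma uses only $\sum_ix_i\le1$.) If $A$ is not inside a
protected cell of $\cP_k$, all bundles are constant on $A$. If it is, then
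$g_A=1_{A\setminus W}$ is shared equally by $K$. So the bundles of $D$ are
combinations of the $g_A$, and the markers give $|v_i|\ge1/(2|\cQ|)$.

We obtain a $\sigma'$-isolated set $C\ni p$ whose members have a common
bundle $y$. The sets $D$ and $K$ are also $\sigma'$-isolated. By
Lemma~\ref{l:test} and \eqref{e:close}, $T\subset C$.

Suppose that $p$ is the leader. Off $W$ the bundles are constant on the
cells of $\cQ$, where all members of $B$ agree with $p$. For $i\in B$ and
$j=p$, the right-hand side of \eqref{e:close} is therefore at most $2\ep$,
so $B\subset C$. The recorded pair lies in protected cells of $\cP_k$. It
gives a linear functional of norm at most $2$ that is at least
$\sigma-2\ep>\sigma/2$ on $v_e$ and less than $-\sigma/2$ on $v_p$. As
$|v_e|,|v_p|\le L$, we get $|\hat v_e-\hat v_p|>\sigma/(2L)$, whence
$e\notin C$. In this case put $K'=D\setminus C$.

If $p$ is not the leader, put $K'=K$. This set is disjoint from $C$, since
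it is isolated, $p\notin K$, and the bundles of $C$ are identical. In both
cases $K'\subset D\setminus C$ is $\sigma'$-isolated, contains the current
challenger, and is disjoint from $B$.

\smallskip\noindent\textbf{3. Serving the team.}
Apply Lemma~\ref{l:vertex} to the pool $|C|y$ and the bundles of the
unserved participants outside $C$. Sort the unspoiled cells that now belong
entirely to the pool into classes of alike cells. Each member of $T$ is
indifferent among the cells of a class. Divide every class among $C$ by
Lemma~\ref{l:eat} with the largest possible $q$, skipping classes with
fewer than $2|C|$ cells. The sum of these families is strong on $C$, and
the members of $T$ receive whole bundles.

What remains of the pool lies in at most $r^2$ shared cells and in the
spoiled cells, apart from mass less than $2r$ in each class. Its values are
$O(1/N)$. Two members of $C$ receive equal masses from each class, so for
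every charge their bundles differ in value by at most
$\sum_{A\in\cQ}\ep\lambda(A)=\ep$. Consequently all values of the new
bundles are within $2\ep$ of those of $y$.

\smallskip\noindent\textbf{4. Separating the future cutters.}
For each $j\in C$ that has a witness against the present cut, we distribute
some more material among $C$, as follows.

If $\beta_l<0$, apply Lemma~\ref{l:eat} with $q=1$ to the $2r$ cells
selected from $G_l$, obtaining bundles $u_{il}$, $i\in C$. If $\beta_l>0$,
let $c_l$ be one of the cells selected from $G_l$. For
$\eta\in[0,\delta/(4r)]^r$ put
$$U_i=\sum_{\beta_l<0}|\beta_l|u_{il},\qquad
 a=\sum_{\beta_l>0}\beta_l1_{c_l}+\sum_{b=1}^r\eta_b1_{z_b},\qquad
 f_i=\psi_i(a-U_i).$$
The last sum in $a$ contributes at most $\delta/4$ to $|f_i|$. Each
$u_{il}$ is a convex combination of cells of $G_l$. Thus \eqref{e:wit}
gives $f_j\ge3\delta/4$, and $f_i\le-\delta/4$ for $i\in T$.

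Let $\gamma=\delta/(32r^2|\cP|)$. By \eqref{e:z}, the inequality
$|f_i|<\gamma$ holds on at most a fraction $1/(2r)$ of the cube of values
of $\eta$. Fix $\eta$ with $|f_i|\ge\gamma$ for all $i\in C$, and let
$E_j=\{i\in C:f_i>0\}$. Give $i\in C$ the additional bundle
$$\Bigl(\sum_{\beta_l<0}u_{il}-r^{-2}U_i\Bigr)+
 \begin{cases}r^{-2}a,&i\in E_j,\\ r^{-2}U_i,&i\notin E_j.\end{cases}$$
There are at most $r$ choices of $j$ and $r$ recipients for each, so no
cell is overdrawn.

The terms in parentheses form a strong family. So do the second terms,
because $\psi_i(U_i)\ge\psi_i(U_{i'})$ and each $i$ receives the better of
$r^{-2}a$ and $r^{-2}U_i$. The margins between $E_j$ and $C\setminus E_j$
are at least $r^{-2}\gamma$, which is the strength of the witness. Finally,
$j\in E_j$ and $E_j\cap T=\emptyset$, so the members of $T$ receive only
whole cells.

\smallskip\noindent\textbf{5. Passing on the remainder.}
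Give everything not yet distributed to the members of $K'$ in equal shares.
This includes all protected cells of $\cP$.

\smallskip
Stages 3--5 change the values of each bundle by at most $3\ep$, and hence
each margin by at most $6\ep<\sigma'/2=\sigma_{k+1}$. So $C$, $K'$ and $D$
are $\sigma_{k+1}$-isolated. The family is strong on $C$ by construction.
The margins within $K'$, and those within the complement of $C\cup K'$, are
the same as after Stage~2. We have therefore obtained a fractional solution
satisfying (i), and (ii) with the set $K'$.

For (iii), take $E_j$ if $j\in C$, take $D\setminus C$ if
$j\in D\setminus C$, and take $D_j\setminus D$ if $j\notin D$. These sets
contain no served participant. In the last case we use the fact that the
margins among the participants outside $D$ have not changed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Apply Lemma~\ref{l:main} with $k$ equal to the number of working cuts. The
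unserved participants form the last group $B$, and its leader belongs to
$K$. The members of $B$ agree on all cells of the last trial cut, hence on
$\cP_k$. By \eqref{e:close}, $K=B$, and all margins within $B$ are zero.
So $B$ remains $\sigma_k$-isolated when its bundles are replaced by their
average.

By (i), the members of $B$ together hold a union of cells of $\cP_k$. In
each of these cells, list the $N$ children from the last trial cut class by
class and deal them cyclically to the members of $B$. Since $|B|$ divides
$N$, the resulting sets are exactly equal in value for every member of $B$.
Two members receive the same number of cells from each class, up to one.
Hence, for any charge, each set differs in value from the average by at
most $\ep+O(1/N)\le2\ep\le\sigma_k/2$, where $\ep$ is the precision of the
trial cut. All margins remain nonnegative and all bundles are whole. This
is a strong solution of the kind sought in Step~4.
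\end{proof}

\section{The case of a fixed order}

As in other lower bounds for this problem \cite{RW,Pr}, we change the
measures during the protocol without contradicting the answers already
given. Let $k\ge1$ and $r\ge2^{k+1}$. We show that $k$ passes do not
suffice, which proves Theorem~\ref{t2}. Sets are considered modulo Lebesgue
null sets.

Call $\{1,\dots,r\}$ the \emph{block} of depth $0$. Split each block $X$ of
depth $j\le k$ into an initial segment $X'$ and a final segment $X''$, of
depth $j+1$, so that all blocks are nonempty. In pass $j$, the sessions of
a block $Y$ of depth $j$ form its \emph{period}. Number all periods
consecutively, and let $\pi(Y)$ be the number of this one. The announcement
of the result counts as an extra period of pass $k$, belonging to no block.

Let $\cA_t$ be the finite algebra generated by all sets occurring up to the
end of period $t$, with $\cA_0$ trivial. The \emph{level} of a set or a
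function is the first $t$ for which it is $\cA_t$-measurable. A
\emph{comparison} is a function $1_A/a-1_B/b$ with disjoint $A,B$ and
$a,b\in\{1,\dots,r\}$. Its level is the larger of the levels of $A$ and $B$.

\begin{lemma}\label{l:adv}
There are probability measures with densities between $1/2$ and $2$, and a
run of the protocol on them, with the following properties for
$1\le j\le k$. The members of each block $Y$ of depth $j$ have a common
measure $\mu_Y$ on the algebra at the end of pass $j$, and for every
comparison $\varphi$:
\begin{itemize}
\item[(a)] if the level $t$ of $\varphi$ lies in pass $j$ and
$\mu_Y(\varphi)=0$, then $t=\pi(Y)$;
\item[(b)] if $X$ has depth $j-1$, the level of $\varphi$ is at most
$\pi(X')$ and $\mu_{X'}(\varphi)>0$, then $\mu_{X''}(\varphi)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with Lebesgue measure for everybody. At the start of pass $j$, each
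block of depth $j$ inherits the measure of the block containing it. During
its period a block answers according to its current measure, so the period
is finite. Let $s$ be the last period of pass $j-1$, with $s=0$ for $j=1$.

After a period $t$ of pass $j$, perturb the measure of every block $Y$ of
depth $j$ with $\pi(Y)\ne t$. Keep its values on $\cA_{t-1}$ and make it
nonzero on all comparisons of level $t$. There is one exception: if
$t=\pi(X')$, set $\mu_{X''}=\mu_{X'}+\nu$, where $\nu$ vanishes on
$\cA_s$. Choose $\nu$ so that $\mu_{X''}$ is nonzero on all comparisons
with levels in $(s,t]$, and so small that (b) holds.

Each perturbation can be given an $\cA_t$-measurable density, and it only
has to avoid finitely many proper affine subspaces. So it can be
arbitrarily small, and the densities stay strictly between $1/2$ and $2$.
No answer already given is contradicted. Later changes preserve the values
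that occur in (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Suppose that this run ends with a strong solution $\{F_i\}$. For a block
$Y$ put $F_Y=\bigcup_{i\in Y}F_i$ and $\chi_Y=1_{F_Y}/|Y|$. We prove the
following statement by downward induction on $j$.

\smallskip\noindent$(H_j)$ \emph{The sets $F_Z$ of the blocks $Z$ of depth
$j+1$ belong to the algebra at the end of pass $j$. For all such $Z$ and
all $Y$ of depth $j$,}
$$\mu_Y(\chi_{Y'})=\mu_Y(\chi_{Y''})\ge\mu_Y(\chi_Z).$$

The statement $(H_k)$ holds because the members of a block of depth $k$
agree on the final algebra. The statement $(H_0)$ is absurd, since one of
the two sets of depth $1$ would be null and the other would be all of $M$.

Assume $(H_j)$, $j\ge1$, and let $s$ be the last period of pass $j-1$.
Averaging gives $\mu_Y(\chi_Y)\ge\mu_Y(\chi_Z)$ for all $Y,Z$ of depth $j$.
So $(H_{j-1})$ will follow if all $F_Y$ of depth $j$ belong to $\cA_s$.

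By (a), the level of $\chi_{Y'}-\chi_{Y''}$ is either at most $s$ or equal
to $\pi(Y)$. In particular, the level of $F_Y$ is at most $\pi(Y)$. Suppose
that some $F_Y$ has level greater than $s$, and take the last such $Y$.
Then $\chi_{Y'}-\chi_{Y''}$ has level $\pi(Y)$. The sets of all other
blocks of depth $j$ have levels less than $\pi(Y)$, and therefore so does
$F_Y$, the complement of their union.

Let $X$ be the block of depth $j-1$ containing $Y$, and put
$\varphi=\chi_{X'}-\chi_{X''}$. Its level is at most $\pi(X')$, and
$\mu_{X'}(\varphi)\ge0\ge\mu_{X''}(\varphi)$. By (b),
$\mu_{X'}(\varphi)=0$.

If $Y=X'$, the level of $\varphi$ lies strictly between $s$ and $\pi(X')$,
which contradicts (a). If $Y=X''$, then $\mu_{X'}(\chi_Y)$ equals the
largest of the values $\mu_{X'}(\chi_Z)$ over the blocks $Z$ of depth
$j+1$. Since $\chi_Y$ is a weighted mean of $\chi_{Y'}$ and $\chi_{Y''}$,
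we get $\mu_{X'}(\chi_{Y'}-\chi_{Y''})=0$. This comparison has level
$\pi(Y)\ne\pi(X')$, which again contradicts (a).
\end{proof}

\section{Conclusion}

For charges satisfying \eqref{e:L}, the number of times a participant has
to be called depends on who chooses the order. It is at most four if the
referee does, and at least logarithmic in $r$ if the order is fixed and
cyclic.

The proof in Section~6 with $k=1$ also applies when the participants are
numbered in the order in which they are called. So for $r\ge4$ and $L\ge2$
one session each is not enough in any order, and the best constant in
Theorem~\ref{t1} is $2$, $3$ or $4$. We have not determined which.

The known bound on the densities guarantees that the cells made by one
participant are small for all the others, including those who are absent.
We do not know whether a constant number of sessions suffices for arbitrary
non-atomic measures. Nor do we know whether it can be combined with a
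number of questions bounded in terms of $r$ and $L$: the fineness of our
cuts depends on how small the observed disagreements are.

\end{document}
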